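# Dissipation and Absence of a Mobility Edge in Random Reactance Networks on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks whose bonds are independently ideal inductors or ideal capacitors, with element values in a compact subset of $(0,\infty)$. The binary $LC$ mixture is included. For the Bethe lattice grounded at infinity, with any coordination number $z\ge3$ and any concentration $0<p<1$, we prove that the active conductance stays strictly positive as the losses vanish, at every frequency $0<\omega<\infty$. The resonance spectrum in this range is purely absolutely continuous, so there is no Anderson transition. For supercritical Galton–Watson trees whose offspring law has a finite third moment, we prove positivity at almost every frequency whenever the tree is infinite. The mechanism is Kirchhoff's current law, which forces resonant delocalization once the reactances take both signs.

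## I. Introduction

An infinite network of inductors and capacitors can absorb power although none of its elements does. For the equal mixture on the square lattice this follows from Dykhne's duality formula [1]. The usual explanation is that the resonances of a large sample become dense. That is not sufficient, since a dense set of resonances may carry a singular spectral measure and then give no absorption at almost every frequency. The question is tied to another one, much discussed for metal–dielectric composites: whether the resonances are Anderson localized [2–5].

Let each bond $e$ of a graph carry an independent copy of a pair $(a_e,b_e)$, with
$$a_e\in\{0,1\},\qquad \mathbb P(a_e=1)=p\in(0,1),\qquad 0<b_0\le b_e\le1 .$$
The bond is a capacitance $b_e$ if $a_e=0$, and an inductance $1/b_e$ if $a_e=1$. Nothing else is assumed about this law. The standard binary network is $b_e\equiv1$.

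With time dependence $e^{-i\omega t}$, the admittance of the bond is $-i(\omega+\omega^{-1})c_e(\lambda)$, where
$$c_e(\zeta)=b_e(\zeta-a_e),\qquad \lambda=\frac{\omega^2}{1+\omega^2}\in(0,1).$$
We drop the common prefactor, so that active conductance means a positive imaginary part. Small losses move $\lambda$ to a point $\zeta=\lambda+i\eta$ of the upper half-plane $\mathbb H$. Kirchhoff's equations are governed by the pencil $\zeta D-D_L$, where $D$ and $D_L$ are the Laplacians with weights $b_e$ and $a_eb_e$. Its eigenvalues are the resonances.

For coordination number $z>4$ and $p=1/2$, the effective-medium approximation confines the absorption to a band with sharp edges. Fyodorov [6] replaced this approximation by the network on a complete graph. Using supersymmetry, he found a resonance density without edges, and Wigner–Dyson correlations. The next model to consider is the Bethe lattice, which retains a finite $z$. By analogy with the Anderson model one might expect extended states near the effective-medium band and localized states in the Lifshitz tails. We show that the localized phase is absent.

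On a transient tree, complete the finitely supported potentials in the norm $\|u\|^2=\sum_e b_e|\nabla_eu|^2$. This grounds the network at infinity. The pencil becomes a self-adjoint operator $0\le H\le1$, defined by $\langle u,Hu\rangle=\sum_e a_eb_e|\nabla_eu|^2$. If $G_v$ represents the functional $u\mapsto u(v)$, the admittance $S_v$ between $v$ and infinity is given by
$$1/S_v(\zeta)=\langle G_v,(\zeta-H)^{-1}G_v\rangle. \tag{1}$$

**Theorem 1.** *Consider the Bethe lattice with $z\ge3$ and any bond law as above.*

*(i) For every $\lambda\in(0,1)$, $S_v(\zeta)$ converges in all $L^q(\mathbb P)$, $q<\infty$, as $\zeta\to\lambda$ in $\mathbb H$. The limit satisfies $\operatorname{Im}S_v(\lambda)>0$ almost surely.*

*(ii) Almost surely the spectrum of $H$ is $[0,1]$, and it is purely absolutely continuous in $(0,1)$.*

*(iii) Put the network on a uniformly random $z$-regular graph with $N$ vertices. Let $N\to\infty$ and then $\zeta\to\lambda\in(0,1)$. The admittance between two uniformly chosen terminals converges in law to a variable whose imaginary part is almost surely positive. The limiting density of resonances is continuous and strictly positive on $(0,1)$.*

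The endpoints $\lambda=0,1$ must be excluded, since vertices surrounded by bonds of one kind make them eigenvalues.

**Theorem 2.** *Put the network on a Galton–Watson tree whose offspring law has mean greater than one and a finite third moment. Almost surely on the event that the tree is infinite, the root satisfies $0<\operatorname{Im}S_o(\lambda+i0)<\infty$ for Lebesgue almost every $\lambda\in(0,1)$. In particular, the absolutely continuous spectrum of $H$ is $[0,1]$.*

Thus a diluted Bethe lattice absorbs as soon as it percolates. Theorem 2 also covers the Poisson trees that are the local limits of diluted complete graphs.

These statements should be compared with what is known for the Anderson model on trees. Klein [7] proved pure absolute continuity inside the unperturbed band at weak disorder, allowing singular distributions; see also [8–10]. Aizenman and Warzel [11] discovered that rare resonances produce absolutely continuous spectrum when the $\ell^1$ norm of the Green function over spheres grows exponentially. Their theorem requires disorder with a bounded density. Drogin and Smart [12] obtained purity of the whole spectrum for weak bounded disorder with a regular density. At strong disorder there is localization [13], and mobility edges exist at large degree [14]. For adjacency operators of random trees, absolutely continuous spectrum is known at large degree [15], but it is absent just above the percolation threshold of a regular tree [16]. Our theorems require neither a small parameter nor a density.

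We follow Abou-Chacra, Thouless and Anderson [17] in testing the stability of a real solution of the tree recursion, and we use the resonance mechanism of [11]. Two further observations drive the proof. First, the currents through a sphere add up to the injected current. When they take both signs, the sum of their moduli grows exponentially. Second, a real solution that arises as a limit has a positive density even if the bond law has only two values. To reach every frequency in Theorem 1, we also derive an a priori bound from the Bethe free energy.

In Sec. II we treat the recursion abstractly, and in Sec. III we apply the result to networks. One Fourier estimate is deferred to the Appendix. Constants $C,\delta>0$ may change from line to line.

## II. Instability of real solutions of the branch equation

A bond $c$ in series with an admittance $y$ has admittance $f_c(y)=cy/(c+y)$. With $t=c/(c+y)$,
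$$f_c(y)=c(1-t),\qquad f_c'(y)=t^2,\qquad \operatorname{Im}f_c(y)=|t|^2\operatorname{Im}y+|1-t|^2\operatorname{Im}c. \tag{2}$$
The admittance of a rooted random tree obeys the *branch equation*
$$Y\overset{d}{=}X_1+\dots+X_K,\qquad X_i=f_{c_i}(Y_i). \tag{3}$$
Here $K$, the copies $c_i$ of $c$, and the copies $Y_i$ of $Y$ are independent.

**Proposition.** *Let $K\ge2$ and $\mathbb EK^3<\infty$. Let $c^{(n)},Y^{(n)}$ be $\mathbb H$-valued solutions of (3), and let $s_n$ be a median of $\operatorname{Im}X^{(n)}$. Suppose that*

*(a) $c^{(n)}$ converges in law to a real nonzero variable $c$ that takes both signs and has $\mathbb Ec^{-2}<\infty$;*

*(b) the variables $\log(\operatorname{Im}X^{(n)}/s_n)$ are tight.*

*Then the laws of $Y^{(n)}$ are tight in the open half-plane $\mathbb H$.*

The rest of this section is the proof. By (b) and (3), $\log(\operatorname{Im}Y^{(n)}/s_n)$ is tight. By (2), $|t|^2\le\operatorname{Im}X/\operatorname{Im}Y$. Hence $t^{(n)}$, $X^{(n)}$ and $Y^{(n)}$ are tight in $\mathbb C$, and it suffices to show that $\liminf s_n>0$.

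Suppose instead that $s_n\to0$ along a subsequence. Along a further subsequence $Y^{(n)}$ converges in law to a real variable $Y$. Tightness of $t^{(n)}$ gives $c+Y\ne0$ almost surely, so (3) holds in the limit. Let $\nu$ and $\mu$ be the laws of the limiting $Y$ and $X$.

**Step 1. The limit has no atoms.** Iterate (3) to depth $m$. Given the tree and the bonds above that depth, the root value is a rational function $F$ of independent values $Y_u$ at $N_m\ge2^m$ leaves. The derivative $\partial_uF$ is the product of the factors $t^2$ along the path to $u$. In the limit it is almost surely finite and positive.

Before the limit, (2) gives $\operatorname{Im}Y\ge\sum_u|\partial_uF|\operatorname{Im}Y_u$. Hence, for any $\delta>0$,
$$\#\{u:|\partial_uF|>1/4\}\le\frac{4\operatorname{Im}Y}{\delta s_n}+\#\{u:\operatorname{Im}Y_u<\delta s_n\}.$$
Divide by $N_m$, and take first $\delta$ small and then $m$ large. By tightness the right side is small in probability, uniformly in $n$. For the limiting solution we obtain
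$$N_m^{-1}\#\{u:\partial_uF>1/4\}\to0\quad\text{in probability as }m\to\infty. \tag{4}$$

Let $\alpha$ and $\beta$ be the largest masses of atoms of $\nu$ and $\mu$, and suppose $\alpha>0$. Each $f_c$ is injective, so $\beta\le\alpha$. Write $Y=X_1+\xi$ with $\xi=X_2+\dots+X_K$. At a largest atom $y$ of $\nu$,
$$\alpha=\mathbb E\,\mu(\{y-\xi\})\le\beta.$$
Equality forces $y-\xi$ to lie almost surely in the finite set of largest atoms of $\mu$. So $\xi$, and hence $X$, has finite support. Now
$$|\operatorname{supp}\mu|\ge|\operatorname{supp}\nu|\ge2|\operatorname{supp}\mu|-1,$$
so $X$ and $Y$ are constants. The value $f_c(y)$ is the same for two different $c$ only if $y=0$. But then $\partial_uF=1$ for all $u$, contradicting (4). Thus $\nu$ has no atoms.

In the Appendix we deduce from this and (4) that
$$\varphi(\tau):=\mathbb Ee^{i\tau X}\to0\qquad(|\tau|\to\infty). \tag{5}$$

**Step 2. The limit has a bounded density.** Put $\langle y\rangle=(1+|y|^2)^{1/2}$. On the circle $\mathbb R\cup\{\infty\}$ we use the metric and uniform measure
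$$d(x,y)=\frac{|x-y|}{\langle x\rangle\langle y\rangle},\qquad \kappa(dy)=\frac{dy}{\pi\langle y\rangle^2}.$$
For a finite positive measure $\sigma$, $0<r<1$ and $q\in\{2,\infty\}$, let $\|\sigma\|_{q,r}$ be the $L^q(\kappa)$ norm of $x\mapsto\sigma\{y:d(x,y)<r\}/r$. This quantity is finite, monotone and subadditive in $\sigma$.

Covering by arcs of length comparable to $r$ gives two facts. First, $\|\sigma\|_{2,r}^2\asymp r^{-1}\sigma^{\otimes2}\{d<r\}$. Second, suppose a map $h$ shrinks distances by a factor at most $A\ge1$ on a set carrying $\sigma$. Then
$$\|h_*\sigma\|_{q,r}\le CA\|\sigma\|_{q,r}.$$
For $f_c$ one can take $A=(1+|c|^{-1})^2$. Therefore $\|\mu\|_{q,r}\le C\|\nu\|_{q,r}$.

We claim that for some $R$, uniformly in $r$,
$$\|\nu\|_{q,r}\le C\,\|\nu|_{[-R,R]}\|_{q,r}. \tag{6}$$
Split (3) according to the index $i$ of a term of largest modulus, and condition on everything except $Y_i$. Let $\xi$ be the sum of the other terms. The relevant values $x$ of $X_i$ satisfy $|x+\xi|\le K|x|$. On that set, translation by $\xi$ shrinks $d$ by a factor at most $K^2$. Thus $Y_i\mapsto Y$ shrinks distances by a factor at most $A_i=K^2(1+|c_i|^{-1})^2$, and $\mathbb E\sum_{i\le K}A_i<\infty$.

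For large $M$, the event that $K>M$ or some $|c_j|>M$ therefore contributes at most $\frac12\|\nu\|_{q,r}$. Off this event, either $|Y|\le2M^2$ or $|X_i|>2M$. In the latter case $|Y_i|=|c_iX_i/(c_i-X_i)|\le2M$. This proves (6) with $R=2M^2$.

For a real variable $Z$ and an independent copy $Z'$, Plancherel's formula and covering by intervals give
$$r^{-1}\mathbb P(|Z-Z'|<r)\asymp\int|\mathbb Ee^{i\tau Z}|^2e^{-r^2\tau^2}d\tau .$$
We have $d(x,y)\le|x-y|$, and the two distances are comparable on $[-R,R]$. Also $|\mathbb Ee^{i\tau Y}|\le|\varphi(\tau)|^2$, since $K\ge2$. So (6) with $q=2$ yields
$$\int|\varphi|^2e^{-r^2\tau^2}d\tau\le C\int|\varphi|^4e^{-r^2\tau^2}d\tau .$$
By (5), the part of the right side with large $|\tau|$ can be absorbed into the left side. Letting $r\to0$ gives $\varphi\in L^2$. Hence $\nu$ has an integrable Fourier transform and a bounded continuous density $\varrho_Y$. Now (6) with $q=\infty$ gives
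$$\nu\le C\kappa. \tag{7}$$

**Step 3. The density is positive.** Fix $k$ with $\mathbb P(K=k)>0$, and points $c_+>0>c_-$ in the support of $c$. After changing all signs if necessary, $c_+\ge|c_-|$.

The closed support of $\nu$ on the circle has no isolated points, and each map $y\mapsto kf_{c_\pm}(y)$ sends it into itself. It therefore contains the attracting fixed points $(k-1)c_\pm$. So $x_\pm=(k-1)c_\pm/k$ lie in the support of $\mu$.

Sums of $k-1$ terms, each equal to $x_+$ or $x_-$, pass from negative to positive values in steps smaller than $2c_+$. One such sum lies in $(-2c_+,0)$. Since $\mu$ has no atoms, uncountably many $\xi\in(-2c_+,0)$ lie in the support of $\mu^{*(k-1)}$. The map $y\mapsto f_{c_+}(y)+\xi$ has a unimodular matrix with trace $2+\xi/c_+\in(0,2)$. For some such $\xi$ it is conjugate to an irrational rotation. It sends the support of $\nu$ into itself, so that support is the whole circle.

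By Fatou's lemma, $\mu$ has the lower semicontinuous density
$$\varrho_X(x)=\mathbb E\big[\varrho_Y(f_c^{-1}x)\,(f_c^{-1})'(x);\ c\ne x\big].$$
It is positive on an open dense set. The convolution of two such densities is positive everywhere, so $\varrho_Y>0$ on $\mathbb R$. The displayed formula then gives $\varrho_X>0$ on $\mathbb R$. Hence the density of $\mu^{*(k-1)}$ is bounded below on every bounded interval.

**Step 4. Kirchhoff's law produces resonances.** With all other leaves fixed, the root value is a Möbius function $g_u$ of $Y_u$, and $g_u$ is independent of $Y_u$. Put $\bar k=\mathbb EK$. For any nonnegative function $\Theta$,
$$\mathbb E\sum_{u\text{ at depth }m}\Theta(g_u)=\bar k^m\,\mathbb E\,\Theta(g_m),\qquad g_m=h_m\circ\dots\circ h_1. \tag{8}$$
Here the $h_j$ are independent copies of $h(y)=f_c(y)+\xi$. The variable $\xi$ is a sum of $\hat K-1$ independent copies of $X$, and $\hat K$ has the size-biased law of $K$. Write
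$$g^\#(y)=|g'(y)|\,\langle y\rangle^2/\langle gy\rangle^2$$
for the spherical derivative. We first show that, for all $y$ on the circle and all Borel sets $B$,
$$\mathbb P\big(g_5y\in B,\ g_5^\#(y)\ge3\big)\ge\delta\kappa(B). \tag{9}$$

Restrict $c_1,c_2$ to a compact set that avoids zero and contains both signs with positive probability. Choose $c_1$ of the same sign as $y$, or of either sign if $y\in\{0,\infty\}$. Then $|f_{c_1}(y)|\le|c_1|$. By Step 3, bounded values of $\xi_1$ give $h_1y$ a density bounded below on any prescribed bounded interval.

Every $x$ of sign opposite to $c_2$ satisfies $|f_{c_2}^{-1}x|\le|c_2|$. Using both signs of $c_2$ and bounded $\xi_2$, we find that the law of $g_2y$ dominates a multiple of $\kappa$. This uses only an event on which $g_2^\#\ge\delta_0$, for some fixed $\delta_0>0$. A third map with $\xi_3$ large has $h_3^\#\ge3\delta_0^{-2}$ on an arc. Two further maps, chosen like the first two, give (9).

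Now define an operator on positive measures, and a measure $J$, by
$$(\mathcal P\sigma)(B)=\bar k\,\mathbb E\int h^\#(y)^{1/2}\,\mathbf 1_B(hy)\,\sigma(dy),\qquad J(dy)=\frac{|y|}{\langle y\rangle}\,\nu(dy).$$
Since $h^\#(y)^{1/2}|y|/\langle y\rangle=|f_c(y)|/\langle hy\rangle$,
$$(\mathcal PJ-J)(B)=\mathbb E\left[\frac{\sum_i|X_i|-|\sum_iX_i|}{\langle Y\rangle};\ Y\in B\right],\qquad Y=\sum_iX_i. \tag{10}$$
This is where the current law enters: at unit voltage the branch currents $X_i$ add up to $Y$. The measure (10) is nonnegative, and it is nonzero because $X$ takes both signs. By (9) and (7), $\mathcal P^5(\mathcal PJ-J)\ge\delta J$. Therefore $\mathcal P^6J\ge(1+\delta)J$. Taking total masses and using (7) again, we find that
$$\bar k^m\,\mathbb E\int(g_m^\#)^{1/2}d\kappa\quad\text{grows at least exponentially in }m. \tag{11}$$

If $g\in SL_2(\mathbb R)$ has norm $A$, then $g^\#=(A^2\sin^2\theta+A^{-2}\cos^2\theta)^{-1}$ in a suitable angle $\theta$, which is uniform under $\kappa$. Consequently
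$$\int(g^\#)^{1/2}d\kappa\le C\,\frac{1+\log A}{A},\qquad \kappa\{g^\#\ge1\}\ge\frac\delta A .$$
Maps with $A>\bar k^{2m}$ contribute at most a constant to (11). For the others $\log A\le Cm$. It follows that $\bar k^m\,\mathbb E\,\kappa\{g_m^\#\ge1\}\to\infty$. Preceding these maps by the five in (9), we can fix $m$ such that
$$\bar k^m\,\mathbb P\big(g_m^\#(y)>2\big)\ge4\quad\text{for every }y\in\mathbb R\cup\{\infty\}. \tag{12}$$

**Step 5. The contradiction.** Return to the $n$-th solution and put $W(y)=\operatorname{Im}y/\langle y\rangle^2$. By (2),
$$W(Y)\ge g_u^\#(Y_u)\,W(Y_u)$$
for every leaf $u$. The complex maps $g_m^{(n)}$ converge in law to $g_m$, and $g^\#(y)$ is jointly continuous in $g$ and in $y$ on the Riemann sphere. By compactness of the circle, there is $\varepsilon_0>0$ with the following property. For large $n$, (12) holds for $g_m^{(n)}$, with $3$ in place of $4$, at all $y\in\mathbb H$ with $W(y)\le\varepsilon_0$. Moreover $W(Y^{(n)})\to0$ in probability.

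Let $q=1/\mathbb EN_m^2$, and choose $w>0$ with
$$\mathbb P(W(Y)>w)\le q\le\mathbb P(W(Y)\ge w).$$
Using extra coins, mark the leaves independently with probability $q$, so that every marked leaf has $W(Y_u)\ge w$. Let $Z$ count the marked leaves with $g_u^\#(Y_u)>2$. By (8), $\mathbb EZ\ge3q-o(1)$. Also $\mathbb E\binom Z2\le q^2\,\mathbb EN_m^2/2=q/2$. Since $Z\ge1$ implies $W(Y)>w$,
$$q\ge\mathbb P(Z\ge1)\ge\mathbb EZ-\mathbb E\tbinom Z2\ge\tfrac52q-o(1).$$
This contradiction proves the Proposition. ∎

## III. Spectral properties of LC networks on trees

Ground a tree at depth $n$. The corresponding compressions of $H$ converge strongly to $H$, so the finite admittances converge to (1). The series and parallel rules therefore hold in the infinite tree, and finite dangling branches contribute zero.

Let $R_o=\|G_o\|^2$ be the resistance from the root to infinity for the conductances $b_e$. By (1), $R_oY(\zeta)$ stays in a nonrandom compact subset of $\mathbb H$ when $\zeta$ does. On a regular tree, $R_o$ is bounded above and below. This justifies the expectations and differentiations below.

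### A. The Bethe lattice

Here $K=k=z-1$. Fix a compact interval $I\subset(0,1)$. All bounds are uniform in $\lambda\in I$ and $0<\eta\le1$.

**An a priori bound.** Consider a bond $c$ with independent branch admittances $Y,Y'$ at its two ends. Put
$$g=\frac1{c+Y},\quad g'=\frac1{c+Y'},\quad t=cg,\quad t'=cg',\quad X=f_c(Y),\quad X'=f_c(Y').$$
The admittance at the primed end is
$$S=X+Y'=c(1-tt')/t'. \tag{13}$$
It is a sum of $z$ independent copies of $X$. We use the Bethe form of the logarithm of the determinant per vertex,
$$\psi(\zeta)=\mathbb E\log|S|-\frac z2\,\mathbb E\log|1-tt'|.$$
Denote $\zeta$-derivatives by dots. Since $X=c-c^2g$ and $\dot c=b$, symmetry gives
$$\mathbb E\frac{\dot S}{S}=z\,\mathbb E\frac{g'(b-2bcg-c^2\dot g)}{1-tt'},\qquad -\frac z2\,\mathbb E\frac{(1-tt')^{\textstyle\cdot}}{1-tt'}=z\,\mathbb E\frac{bcgg'+c^2\dot gg'}{1-tt'}.$$
The terms containing $\dot g$ cancel in the sum. After symmetrization the sum equals
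$$\mathcal M(\zeta)=\frac z2\,\mathbb E\,\frac{b}{c+YY'/(Y+Y')}. \tag{14}$$
Thus $\partial_\eta\psi=-\operatorname{Im}\mathcal M>0$, and $\psi(\lambda+i\eta)\le\psi(\lambda+i)\le C$. As $|c|$ is bounded below, (13) gives
$$-2\,\mathbb E\log|t|-(k-1)\,\mathbb E\log|1-tt'|\le C. \tag{15}$$

Let $U$ be the distribution function of $\ell=\log\operatorname{Im}X$, and let $\ell_0,\dots,\ell_k$ be independent copies of $\ell$. By (2) and (3),
$$-2\,\mathbb E\log|t|\ge\mathbb E\max_{1\le i\le k}\ell_i-\mathbb E\ell=\int(U-U^k). \tag{16}$$
Also
$$|tt'|^2\le\frac{\operatorname{Im}X}{\operatorname{Im}Y'}\cdot\frac{\operatorname{Im}X'}{\operatorname{Im}Y}.$$
We have exchanged the denominators so that each ratio involves independent variables. Therefore
$$\mathbb E\log|1-tt'|\le\log2+\mathbb E\Big(\ell_0-\max_{1\le i\le k}\ell_i\Big)_+=\log2+\int U^k(1-U).$$
The integrand resulting from (15) is
$$U-U^k-(k-1)U^k(1-U)=U\,\mathbb P\big(\mathrm{Bin}(k,1-U)\ge2\big)\ge U(1-U)^2.$$
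So $\int U(1-U)^2\le C$, and the $\varepsilon$ and $1-\varepsilon$ quantiles of $\ell$ differ by at most $C\varepsilon^{-3}$. This is hypothesis (b) along every sequence $\zeta_n\to\lambda\in I$. Hypothesis (a) holds because $0<\lambda<1$. By the Proposition, the laws of $Y(\zeta)$ are uniformly tight in $\mathbb H$.

**Moments.** Put $\chi(w)=\mathbb P(W(Y)<w)$. We have $\delta\le|c|\le2$, so $\operatorname{Im}X_i\ge W(X_i)\ge\delta W(Y_i)$. Hence $\mathbb P(\operatorname{Im}Y<w)\le\chi(Cw)^k$.

If $|Y|\le4k$, then $W(Y)\ge\delta\operatorname{Im}Y$. Otherwise a largest term has $|X_i|>4$ and $|Y_i|\le4$. In that case $W(Y)\ge k^{-2}W(X_i)\ge\delta\operatorname{Im}Y_i$. Altogether,
$$\chi(w)\le z\,\chi(Cw)^k.$$
Tightness provides $w_0$ with $z\chi(w_0)\le1/2$. Iteration gives $\chi(w_0C^{-j})\le2^{-2^j}$. Since $1/W(y)$ dominates both $|y|$ and $1/\operatorname{Im}y$,
$$\sup_{\lambda\in I,\ 0<\eta\le1}\mathbb E\big[|Y|^q+(\operatorname{Im}Y)^{-q}\big]<\infty\quad\text{for all }0<q<\infty. \tag{17}$$
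The same bounds follow for $X$ and $S$.

**Uniqueness of the limit.** Evaluate the same network along two sequences tending to $\lambda$. Let $(Y,\tilde Y)\in\mathbb H^2$ be a subsequential limit in law. This pair solves (3) with common real bonds. For any such pair write
$$\Delta(Y)=|Y-\tilde Y|,\qquad \Gamma(Y)=(\operatorname{Im}Y\,\operatorname{Im}\tilde Y)^{1/2}.$$
Under $f_c$, both quantities are multiplied by $|t\tilde t|$. The ratio
$$\frac tS=\frac{c}{(c+Y)(c+Y')-c^2}$$
is symmetric in the two ends of a bond. Exchanging the ends gives
$$\mathbb E\frac{\Delta(X_0)\Gamma(Y')}{|S\tilde S|}=\mathbb E\frac{\Gamma(X_0)\Delta(Y')}{|S\tilde S|},\qquad Y'=\sum_{i=1}^kX_i,\quad S=X_0+Y'.$$
Both sides are finite by (17).

Under addition, $\Gamma$ is superadditive and $\Delta$ is subadditive. So the left side is at least $k\,\mathbb E[\Delta(X_0)\Gamma(X_1)/|S\tilde S|]$. By exchangeability, the right side is at most the same number. Hence $\Delta(Y')=\sum_i\Delta(X_i)$ almost surely.

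The differences $X_i-\tilde X_i$ are independent, so their nonzero values must have one nonrandom argument. By (3), nonzero values of $Y-\tilde Y$ have the same argument. Now $X-\tilde X=t\tilde t\,(Y-\tilde Y)$ forces $t\tilde t>0$ whenever $Y\ne\tilde Y$. This is impossible, because $(c+Y)(c+\tilde Y)$ is a product of two points of $\mathbb H$ and cannot be positive. Thus $Y=\tilde Y$.

So $Y(\zeta)$ is Cauchy in probability as $\zeta\to\lambda$. By (17) it extends continuously, in every $L^q$, to $\mathbb H\cup(0,1)$, with values almost surely in $\mathbb H$. This proves Theorem 1(i).

**Absolute continuity.** By (17) and Fatou's lemma, almost surely
$$\liminf_{\eta\downarrow0}\int_I|S_v(\lambda+i\eta)|^{-2}d\lambda<\infty\quad\text{for every }v.$$
As in [7], weak compactness in $L^2$ shows that the spectral measure of $G_v$ has a square-integrable density in the interior of $I$. By (i) and Fubini's theorem, this density is positive almost everywhere. The vectors $G_v$ span a dense subspace, so (ii) follows.

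**Finite networks.** Random $z$-regular graphs converge locally to the Bethe lattice. They also have a spectral gap bounded below, with probability tending to one [18]. On functions of mean zero,
$$(\zeta D-D_L)^{-1}=D^{-1/2}\big(\zeta-D^{-1/2}D_LD^{-1/2}\big)^{-1}D^{-1/2}.$$
For fixed $\zeta\in\mathbb H$, this operator can therefore be approximated in norm by polynomials in $D$ and $D_L$, uniformly in $N$. The same polynomials work on the tree, where $D\ge b_0(\sqrt k-1)^2$.

Apply this to $\delta_A-\delta_B$, for uniformly chosen terminals $A,B$. Their impedance converges in law to $1/S+1/S'$, with $S,S'$ independent copies of $S_v(\zeta)$. Part (i) gives the first assertion of (iii).

Apply it next to the endpoints of each bond, multiply by $b_e$, and sum over the bonds. For the resonances $\lambda_j$, this shows that $N^{-1}\sum_j(\zeta-\lambda_j)^{-1}$ converges in probability to $\mathcal M(\zeta)$. By (14) and the preceding results, $\mathcal M$ extends continuously to $(0,1)$ with strictly negative imaginary part. The limiting density there is $-\pi^{-1}\operatorname{Im}\mathcal M(\lambda)$. This completes the proof of Theorem 1. ∎

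### B. Random trees

Condition the tree to be infinite and remove its finite branches. What remains is a Galton–Watson tree without leaves [19, Sec. 5.7], again with a finite third moment. Contract each chain of vertices having one child. This gives (3) with $K\ge2$, where each new bond is a series connection of a geometrically distributed number of old bonds:
$$\frac1{c(\zeta)}=\frac{\alpha}{\zeta}+\frac{\beta}{\zeta-1}.$$
Here $\alpha$ and $\beta$ are the sums of $1/b_e$ over the capacitors and the inductors of the chain. The root admittance is a copy of $Y$ or of $X$, according to whether or not the root branches.

For $\lambda\in(0,1)$ we have $\mathbb Ec(\lambda)^{-2}<\infty$, and chains of length one supply both signs. Moreover $c(\lambda)$ is almost surely finite unless $\lambda$ is one of the countably many atoms of $\alpha/(\alpha+\beta)$. Hypothesis (a) therefore holds for almost every $\lambda$.

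The contracted tree contains a binary tree. Splitting a unit flow equally on that subtree gives $\mathbb ER_o<\infty$, and clearly $R_o\ge1/K$. Thus $\log|t|$ and $\ell=\log\operatorname{Im}X$ have integrable bounds, locally uniformly in $\zeta\in\mathbb H$. The function $\gamma(\zeta)=-\mathbb E\log|t|$ is harmonic. As in (16),
$$2\gamma\ge\mathbb E\max(\ell_1,\ell_2)-\mathbb E\ell=\int U(1-U)\ge0.$$
Controlling fluctuations by the Lyapunov exponent in this way is an idea of [8].

A nonnegative harmonic function has finite vertical boundary limits almost everywhere. So (b) holds along $\zeta=\lambda+i\eta$ for almost every $\lambda$. For almost every $\lambda$, the boundary value $Y(\lambda+i0)$ also exists almost surely, by (1) and Fubini's theorem. The Proposition places it in $\mathbb H$, and (2) does the same for $X(\lambda+i0)$. A second use of Fubini's theorem proves Theorem 2. ∎

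## IV. Conclusion

On the Bethe lattice with $z\ge3$, absorption without losses occurs for every nontrivial independent $LC$ mixture with values in a compact subset of $(0,\infty)$, at every finite nonzero frequency. The sharp edges of the effective-medium band disappear, and no mobility edges replace them. The difference from the Anderson model is Eq. (10): current conservation puts the network at the $\ell^1$ threshold for resonant delocalization, and any mixing of signs takes it past that threshold.

The compactness argument gives no explicit lower bound on the absorption. Theorem 2 does not exclude an additional singular component. We have not treated Euclidean lattices or the local statistics of resonances. For random regular graphs with weak diagonal disorder, a recent preprint [20] obtains Wigner–Dyson statistics starting from tree estimates like (17). This suggests that the statistics found in [6] persist for every $z\ge3$.

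## Appendix: Decay of the characteristic function, Eq. (5)

Fourier decay for stationary measures of random Möbius maps is known under moment assumptions [21]. Those are not available at this stage of our proof, so we use the branching. The inputs are the real equation (3), the estimate (4), and the absence of atoms. A *pair* will mean an exchangeable pair $(Y,Y')$ with both marginals $\nu$.

**Lemma.** *For $0<\varepsilon<1/3$ there are $B\ge2$ and $r_1>0$ such that, for every $0<r\le r_1$, some pair satisfies*
$$\mathbb P\big(r/B^3\le|Y-Y'|\le r\big)\ge1-\varepsilon .$$

*Proof.* Take $m$ large enough that $\mathbb P(\mathrm{Bin}(N,1/3)\le N/6)<\varepsilon/2$ for all $N\ge2^m$. By (4) and continuity, we may also choose $m$, $r_1$ and $B$ so that the following holds with probability at least $1-\varepsilon/2$. The function $F$ is smooth on the cube of half-side $r_1$ about $(Y_u)$, and at least $5N_m/6$ leaves satisfy $1/B\le\partial_uF\le1/2$ throughout that cube.

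Call $r$ *admissible* if some pair has $|Y-Y'|\in\{0\}\cup[r/B,r]$ and $\mathbb P(Y\ne Y')\ge1/3$. Any symmetric event can be discarded from a pair by setting $Y'=Y$ on it. Since $\nu$ has no atoms, resampling $Y$ within cells of length $r_1$ shows that $r_1$ is admissible, after enlarging $B$.

Let $r\le r_1$ be admissible, and place independent copies of its pair at the leaves. Let $Q$ be the box spanned by the two values at each leaf. With probability at least $1-\varepsilon$, $F$ is smooth on $Q$ and some leaf $u$ has $Y_u\ne Y_u'$ and $1/B\le\partial_uF\le1/2$ on $Q$. Swap the two values at the first such leaf, and do nothing if there is none.

The choice of leaf depends on the pairs only through $Q$. The swap is therefore a measure-preserving involution. The root values before and after it form a pair whose distance lies in $[r/B^2,r/2]$ with probability at least $1-\varepsilon$.

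Consequently $r/2$ or $r/B$ is admissible. By induction, every interval $[r/B,r]$ with $r\le r_1$ contains an admissible scale. The root pair constructed from that scale proves the Lemma. ∎

We now prove (5). Fix $\varepsilon$, and then a new depth $m$. Write $X=\Phi((Y_u))$ with $\Phi=f_c\circ F$, and let $\tau\to+\infty$. Give each leaf an independent, uniformly shifted grid of mesh $\Delta=\tau^{-2/3}$. Let $\hat Y_u$ be the midpoint of the cell containing $Y_u$, and put
$$A(\theta,\hat y)=\big|\mathbb E[e^{i\theta Y}\mid\hat Y=\hat y]\big|.$$
Since $\tau\Delta^2\to0$, Taylor's formula and conditional independence give
$$|\varphi(\tau)|\le\mathbb E\prod_uA\big(\tau\,\partial_u\Phi(\hat Y),\hat Y_u\big)+o(1). \tag{18}$$

Choose $M=M(\varepsilon)$ so that, for every $y_*$ and all small $\Delta$, the set
$$\Omega=\{y:|y|\le M,\ |y-y_*|\ge1/M\}$$
contains $\hat Y_u$ with probability at least $1-\varepsilon$. This is possible because $\nu$ has no atoms. The derivative of a real Möbius map with pole $y_*$ varies on $\Omega$ by a factor at most $B_0=(1+2M^2)^2$. The case $y_*=\infty$ is included.

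Suppose $\theta\Delta\ge\tau^{1/6}$, and take the pair of the Lemma with $r=1/\theta$, independently of the grid. Call it *useful* if its distance lies in $[r/B^3,r]$ and both points lie in the same cell. This fails with probability at most $\varepsilon+\tau^{-1/6}$. For large $\tau$, Markov's inequality gives $\mathbb P(\text{useful}\mid\hat Y)\ge1/2$ outside an event of probability at most $3\varepsilon$. For those cells, averaging over the exchange of the two points gives
$$A(\theta',\hat Y)\le1-\delta\quad\text{for all }\theta'\in[\theta/B_0,\theta],\qquad \delta=\tfrac12\Big(1-\cos\frac1{2B^3B_0}\Big). \tag{19}$$

Fix a leaf $u$. Condition on the finite tree, its bonds, and all $\hat Y_v$ with $v\ne u$. Then $\Phi$ is almost surely a nondegenerate Möbius function $g$ of its $u$-th argument. Define $\Omega$ by its pole, and set $\theta=\tau\max_\Omega g'$. This choice is independent of $\hat Y_u$.

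On $\{\hat Y_u\in\Omega\}$ we have $\tau\,\partial_u\Phi(\hat Y)\in[\theta/B_0,\theta]$. On the same event, $\theta\Delta<\tau^{1/6}$ implies $\partial_u\Phi(\hat Y)<\tau^{-1/6}$, which has probability $o(1)$. So by (19), given the tree and its bonds, each factor in (18) is at most $1-\delta$ with probability at least $1-4\varepsilon-o(1)$.

By Markov's inequality, at least half of the factors satisfy this bound with probability at least $1-8\varepsilon-o(1)$. Dominated convergence gives
$$\limsup_{\tau\to\infty}|\varphi(\tau)|\le8\varepsilon+(1-\delta)^{2^{m-1}}.$$
The number $\delta$ does not depend on this $m$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves (5). ∎

## References

[1] A. M. Dykhne, Sov. Phys. JETP **32**, 63 (1971).

[2] Th. Jonckheere and J. M. Luck, *Dielectric resonances of binary random networks*, arXiv:cond-mat/9803209.

[3] A. K. Sarychev, V. A. Shubin and V. M. Shalaev, Phys. Rev. B **60**, 16389 (1999).

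[4] Y. V. Fyodorov, JETP Lett. **70**, 743 (1999).

[5] M. I. Stockman, S. V. Faleev and D. J. Bergman, Phys. Rev. Lett. **87**, 167401 (2001).

[6] Y. V. Fyodorov, *Spectral properties of random reactance networks and random matrix pencils*, arXiv:cond-mat/9906085.

[7] A. Klein, Adv. Math. **133**, 163 (1998).

[8] M. Aizenman, R. Sims and S. Warzel, Probab. Theory Relat. Fields **136**, 363 (2006).

[9] R. Froese, D. Hasler and W. Spitzer, Commun. Math. Phys. **269**, 239 (2007).

[10] V. Jakšić and Y. Last, *Extended states on the Bethe lattice revisited*, arXiv:2610.11611.

[11] M. Aizenman and S. Warzel, J. Eur. Math. Soc. **15**, 1167 (2013).

[12] R. Drogin and C. K. Smart, *The regular tree Anderson model at low disorder*, arXiv:2511.10564.

[13] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[14] A. Aggarwal and P. Lopatto, *Mobility edge for the Anderson model on the Bethe lattice*, arXiv:2503.08949.

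[15] A. Arras and C. Bordenave, *Existence of absolutely continuous spectrum for Galton–Watson random trees*, Commun. Math. Phys. (2023).

[16] S. Becker and I. Oltman, *Quantum percolation conjecture on regular trees*, arXiv:2609.38017.

[17] R. Abou-Chacra, D. J. Thouless and P. W. Anderson, J. Phys. C **6**, 1734 (1973).

[18] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[19] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016).

[20] OpenAI, *Fixed-energy universality for weak Anderson disorder on random regular graphs*, preprint (2026), github.com/openai/math.

[21] J. Li, *Decrease of Fourier coefficients of stationary measures*, Math. Ann. **372**, 1189 (2018).
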